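# The price of having no observer copy in decentralized estimation of nonlinear systems over finite-rate links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a perturbed nonlinear plant whose outputs are sent by $N$ sensor nodes to a remote observer over links with finite bit rates, time stamps included. The observer knows the plant input. Each node sees only its own output and therefore cannot run a copy of the observer. We ask whether this forces an offset in the bound on the estimation error. We treat bounded trajectories of control-affine plants with actuator disturbances, assuming exponential detectability and controllable linearizations. Let $H$ be the largest rate of volume growth of the linearization. If $H>0$, no design with finite rates makes the error input-to-state stable. If $H=0$, a randomized design removes the offset at any positive rates. With a copy of the observer, finite rates always remove it from the asymptotic error. We also determine the size of the offset. For a large gain $g$ and disturbances below a small level $\Delta$, the best offset is $\Delta g^{-K}$ up to constant factors. Here $K$ is the integer part of a ratio between bit rates and growth rates, assumed non-integer and larger than one. This offset is attained with $K$ scalar filters per node. The randomized designs share a seed with the observer and fail with an arbitrarily small probability at each time.

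## 1. Introduction

When a plant sends its measurements to a remote observer over a digital network, the sensors must decide what to transmit and when. Many event-triggered schemes let each sensor run a copy of the observer and transmit when the copy predicts the measurement poorly, see e.g. [2, 3]. This requires computing power at the sensors and access to the signals that drive the observer.

Petri, Postoyan, Astolfi, Nešić and Heemels [1] showed that the copy can be dispensed with for general nonlinear plants. In their decentralized scheme, each node sees only its own output and runs a scalar filter. The estimation error is input-to-state stable (ISS) up to an offset, which can be reduced at the cost of more transmissions. In [1, Remark 3] they argue informally that removing the offset would require the copy.

If packets carry exact real numbers, there is no general obstruction. Under suitable gain conditions, fast sampling with a predictor at the receiver preserves ISS [4]. A digital link, however, carries finitely many bits per second. We show that on such links the intuition of [1] becomes a theorem, and we compute what the missing copy costs.

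We work with bounded trajectories of control-affine plants that are exponentially detectable, have controllable linearizations and are subject to actuator disturbances. The input is an arbitrary signal, known to the observer but not to the nodes. There are two main results.

First, the offset can be removed at finite rates if and only if the linearization has no exponential growth (Theorem 1). The impossibility holds for every triggering rule, every payload and every observer, however large the finite rates are. It applies to the robotic arm studied in [1]. It disappears when the nodes can run a copy of the observer (Proposition 3).

Second, we find the smallest $\nu$ for which the error can be made ultimately smaller than $g\max\{\nu,\|w\|\}$ for all disturbances $w$ with $\|w\|\le\Delta$. For large $g$ and small $\Delta$, it is
$$
\nu^\star\asymp\Delta\,g^{-K},\qquad K=\Big\lfloor\min_S\frac{\sum_{i\in S}R_i}{H_S}\Big\rfloor ,
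$$
provided the minimum is finite, larger than one and not an integer (Theorem 2). Here $R_i>0$ is the rate of node $i$, and $H_S$ is the volume growth rate in the directions that the nodes outside $S$ cannot see.

In both theorems, the designs use shared randomness and may fail with an arbitrarily small probability at each time. The lower bounds allow the same freedom.

The reason behind both results is that a node without a copy cannot tell a disturbance from an input. It does not know which digits of its measurement the observer can already predict. It must therefore serve every possible disturbance level at once, and we prove that well-separated levels cannot share any rate.

Data-rate theorems are known for linear plants [5], also with several sensors [6, 7], and for nonlinear plants in terms of topological or restoration entropy [8, 9]. Our $H_S$ combines the subspace conditions of [6] with the growth rate of [9]. In these theorems the entropy is paid once, whereas here it is paid $K$ times. Finite-rate ISS under disturbances of unknown size is achieved in [10–12] by zooming quantizers whose range is known at both ends of the link, which our architecture excludes.

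Two earlier negative results have other causes. In [13] the required rate is infinite because the estimator does not know the input. This happens even for an integrator, for which $H=0$. In [14] finite-gain stabilization with finitely many control values is ruled out, but nonlinear gains remain possible [10]. Theorem 1 rules out every gain function.

The closest idea to our lower bound is the sum-of-layers formula of Heegard and Berger [15] for coding with side information of uncertain quality. We combine that idea with a Bode-type entropy inequality in the spirit of [16]. The upper bound uses random binning [17], which was brought to decentralized control in [18]. To our knowledge, the dichotomy and the law for $\nu^\star$ are new even for scalar linear plants.

Section 2 fixes the notation and Section 3 states the problem. The transmission rules are given in Section 4, and the main results and their proofs in Section 5. Section 6 treats deterministic designs and nodes with a copy. Section 7 revisits the robotic arm and Section 8 concludes. Four technical lemmas are proved in the Appendix.

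## 2. Preliminaries

Logarithms are in base 2. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\lfloor\cdot\rfloor$ acts componentwise. We write $a_{i:j}$ for $(a_i,\dots,a_j)$. For an invertible matrix $A$ and a subspace $E$, $\det(A|E)$ is the factor by which $A$ multiplies volumes in $E$, with $\det(A|\{0\})=1$.

Mutual information, differential entropy and the binary entropy function are denoted by $\mathsf I$, $\mathsf h$ and $\mathsf H_2$. We use their standard properties [19]. All encoding and decoding maps are assumed measurable.

## 3. Problem statement

### 3.1. Setting

Consider the plant
$$
\dot x=f(x)+G(x)(u+v)+d,\qquad y_i=h_i(x)+m_i,\quad i\in\{1,\dots,N\},\tag{1}
$$
where $x\in\mathbb R^n$ and $f,G,h=(h_1,\dots,h_N)$ are $C^2$. The unknown signal $w=(v,d,m)$ collects the actuator disturbance, the process disturbance and the measurement noise. We set $\|w\|=\sup_t\max\{|v(t)|,|d(t)|,|m(t)|\}$.

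Fix an open set $\mathcal X$ of states and an open convex set $\mathcal U$ of inputs. Both may be the whole space.

- A *box* is a set $\Omega=X\times U$ with $X\subset\mathcal X$ compact and $U\subset\mathcal U$ compact and convex.
- A *run in $\Omega$* is a solution $(x,u,w)$ of (1), with $u$ measurable and $w$ bounded and measurable, such that $(x(t),u(t))\in\Omega$ throughout.
- A run is *nominal* if $w=0$. Along a nominal run, $\Phi(t,s)$ is the transition matrix of the linearization with respect to $x$.

Every box has a neighbourhood contained in a larger box. We use two further standard facts. First, the nominal runs in a box form a compact metrizable space, with the weak\* topology for $u$ and locally uniform convergence for $x$, and $\Phi$ depends continuously on the run [20, Chapter 4]. Second, by Gronwall's inequality, each box has a constant $L>0$ such that two runs in it with the same input satisfy
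$$
|x(t)-x'(t)|\le2^{Lt}\big(|x(0)-x'(0)|+\|w\|+\|w'\|\big).\tag{2}
$$

Let $M_i(t)$ be the record of everything received from node $i$ up to time $t$, including the arrival times. Let $\sigma$ be a random seed, known to all parties and independent of the run.

**Definition 1.** A design is *copy-free with rates $R_1,\dots,R_N$* if the following hold.

1. $M_i(t)$ is a function of $\sigma$ and of $y_i$ on $[0,t]$.
2. For each $\sigma$, $M_i(t)$ takes at most $2^{R_it+o(t)}$ values, with $o(t)$ independent of $\sigma$.
3. The estimate $\hat x(t)$ is a function of $\sigma$, of $M_1(t),\dots,M_N(t)$ and of $u$ on $[0,t]$.

This is the information pattern of [1]. No limit is placed on computation or on knowledge of the model. Any triggering rule with packets of bounded length and clocked time stamps has finite rates. We write $R_S=\sum_{i\in S}R_i$, where $S$ denotes a nonempty set of nodes.

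### 3.2. Assumptions on the plant

**Assumption 1 (exponential detectability).** For every box there are $c_0,a_0>0$ such that any two runs in it on $[0,t]$ with the same input satisfy
$$
|x(t)-x'(t)|\le c_02^{-a_0t}|x(0)-x'(0)|+c_0\Big(\sup_{[0,t]}|h(x)-h(x')|+\|w\|+\|w'\|\Big).
$$

This holds when the plant has an observer with state $\hat x$ that satisfies [1, Assumption 2] with quadratic bounds and gains and a linear decay rate. To see this, start that observer at $x'(0)$, drive it with $h(x')$, and compare it with both $x$ and $x'$.

**Assumption 2 (controllable linearizations).** For every box $\Omega$ there is $\tau_\Omega>0$ such that, for $\tau=\tau_\Omega$, the Gramian
$$
\int_0^\tau\Phi(\tau,s)G(x(s))G(x(s))^\top\Phi(\tau,s)^\top ds
$$
is invertible along every nominal run in $\Omega$ on $[0,\tau]$.

The same then holds for every $\tau\ge\tau_\Omega$.

Along a nominal run, call a subspace $E\subset\mathbb R^n$ *$S$-hidden* if $Dh_i(x(t))\Phi(t,0)E=\{0\}$ for all $i\notin S$ and all $t$ in the domain of the run. Define
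$$
H_S=\sup\ \limsup_{t\to\infty}\frac1t\log\det(\Phi(t,0)|E),\qquad H=H_{\{1,\dots,N\}}.\tag{3}
$$
The supremum is over all boxes, all nominal runs in them on $[0,\infty)$, and all $S$-hidden $E$. It is zero if there are no such runs. Clearly $0\le H_S\le H$.

For a linear plant with $0\in\mathcal X\times\mathcal U$, restrict the system matrix to the subspace unobservable from the nodes outside $S$. Then $H_S\ln2$ is the sum of the positive real parts of its eigenvalues.

### 3.3. Problem formulation

Fix a box $\Omega$ and a *tolerance* $p\ge0$. A design is *$(\delta,\varepsilon)$-accurate* if every run in $\Omega$ on $[0,\infty)$ with $\|w\|\le\delta$ satisfies
$$
\limsup_{t\to\infty}\mathbb P\big(|x(t)-\hat x(t)|>\varepsilon\big)\le p .
$$
The probability is over the seed only. We study two objectives.

- A design is *offset-free* if for every $\varepsilon>0$ it is $(\delta,\varepsilon)$-accurate for some $\delta>0$.
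- A design *achieves $(g,\nu,\Delta)$*, where $0<\nu\le\Delta$, if it is $(\delta,g\delta)$-accurate for all $\delta\in[\nu,\Delta]$.

Any ISS estimate $|x(t)-\hat x(t)|\le\beta(|x(0)-\hat x(0)|,t)+\gamma(\|w\|)$, with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, makes a design offset-free with $p=0$. The second objective says that the error is ultimately at most $g\max\{\nu,\|w\|\}$ when $\|w\|\le\Delta$. As in the practical stability property of [1], the offset $\nu$ is measured in units of the disturbance.

## 4. Design of the transmission rules

The design is built from *layers*. A layer has a disturbance level $\delta$, a resolution $\rho\ge\delta$, a sampling period $\tau_s$, a block length $T$ that is a multiple of $\tau_s$, and rates $R_i'$.

Node $i$ samples its output at the multiples of $\tau_s$ and keeps one scalar $\eta_i\in[0,1)$. For each scalar component $y$ of each sample, it applies
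$$
\eta_i^+=\eta_i+a\Big\lfloor\frac y\rho+s\Big\rfloor\pmod 1 .\tag{4}
$$
The multiplier $a$ and the dither $s$ are fresh, independent and uniform on $[0,1)$, and are read from the seed. At the end of each block $[bT,(b+1)T)$, the node sends the first $\lfloor R_i'T\rfloor$ binary digits of $\eta_i$ and resets $\eta_i$ to $0$. It evaluates no model and receives nothing.

A run in $\Omega$ on $[0,t]$ is *consistent* with the layer if it has the true input $u$, satisfies $\|w'\|\le\delta$, and generates the messages of the layer received up to time $t$.

**Proposition 1.** Suppose Assumption 1 holds and $R_S'>H_S$ for all $S$. For every box $\Omega$ and every $p>0$ there are $\tau_s,T,\bar\delta>0$ and $\chi,C\ge1$ with the following property. Let $0<\delta\le\bar\delta$ and $\rho=\chi\delta$. Then there is $t_0$ such that, for every run in $\Omega$ with $\|w\|\le\delta$ and every $t\ge t_0$,
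$$
\mathbb P\big(\text{every consistent run }x'\text{ on }[0,t]\text{ satisfies }|x(t)-x'(t)|\le C\delta\big)\ge1-p .
$$

The nodes run layers $k=0,1,\dots$ in parallel, with levels $\delta_0>\delta_1>\cdots$. At time $t$, the observer finds the largest layer index $k\le t$ for which a single run is consistent with all of the layers $0,\dots,k$. It takes $\hat x(t)$ to be the lexicographically smallest point in the closure of the set of end points of these runs. If there is no such $k$, it sets $\hat x(t)=0$. We make no claim about its computational cost.

If $\|w\|\le\delta_j$ and $t\ge j$, the true run shows that $k\ge j$. The selected runs are then consistent with layer $j$. Hence, if layer $j$ is tuned by Proposition 1 with constant $C_j$,
$$
\text{the design is }(\delta_j,C_j\delta_j)\text{-accurate for every layer }j.\tag{5}
$$

## 5. Stability guarantees and their limits

### 5.1. When the offset can be removed

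**Theorem 1.** Consider plant (1).

(i) Suppose Assumption 2 holds and $H>0$. There are a box $\Omega_0$ and $p_0>0$ such that no copy-free design with finite rates is offset-free on a box $\Omega\supset\Omega_0$ with tolerance $p\le p_0$. In particular, no such design makes the estimation error ISS.

(ii) Suppose Assumption 1 holds and $H=0$. For every box, every $p>0$ and all positive rates, there is an offset-free copy-free design with these rates.

**Remark 1.** The proof of (i) uses only actuator disturbances. It remains valid if the nodes cooperate and measure the whole state without noise. The design in (ii) uses countably many layers.

### 5.2. The size of the offset

**Theorem 2.** Consider plant (1), rates $R_1,\dots,R_N$ and an integer $K\ge0$.

(i) Suppose Assumption 2 holds and $R_S<(K+1)H_S$ for some $S$. There are a box $\Omega_0$, $p_0>0$ and $c\in(0,1]$ with the following property. For every box $\Omega\supset\Omega_0$, $p\le p_0$, $g\ge1$ and $\Delta\le c/g^2$, no copy-free design with these rates achieves $(g,(c/g)^K\Delta,\Delta)$.

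(ii) Suppose Assumption 1 holds, $K\ge1$ and $R_S>KH_S$ for all $S$. For every box and every $p>0$ there are $C,\bar\delta>0$ with the following property. For all $g>C$ and $\Delta\le\bar\delta$, the design of Section 4 with $K$ layers achieves $(g,(C/g)^K\Delta,\Delta)$ with these rates.

Let $\nu^\star$ be the infimum of the achievable offsets. Suppose both assumptions hold, all rates are positive, and $K<\min_SR_S/H_S<K+1$ with $K\ge1$. Then, on every large enough box and for every small enough $p>0$,
$$
\Big(\frac cg\Big)^K\Delta\le\nu^\star\le\Big(\frac Cg\Big)^K\Delta\qquad\text{for }g>C,\ \ \Delta\le\min\{\bar\delta,c/g^2\}.\tag{6}
$$

The exponent is thus a staircase function of the rates. With one node, each additional $H$ bits per second gains one factor of $g$, and an increase within a step affects only the constants. Since the rules of Section 4 are periodic, event-triggering cannot improve the exponent once its time stamps are counted.

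### 5.3. Proofs of the lower bounds

Both proofs steer the plant through independent random points close to a nominal run. The same state trajectory is then explained in $K+1$ ways, by splitting $u+v$ differently between input and disturbance. The nodes under consideration send the same messages in every case. The next lemma shows that the rates needed in the different cases add up.

#### 5.3.1. A multi-scale information inequality

Let $D_0>\dots>D_{K+1}>0$, each an integer multiple of the next. Let $\xi_1,\xi_2,\dots$ be uniform on $[0,D_0)^r$ and let $\omega_1,\omega_2,\dots$ be uniform on $[0,1)^r$. All these variables and $\sigma$ are independent. Put
$$
z_j^k=D_k\lfloor\xi_j/D_k\rfloor,\qquad\xi_j^k=z_j^{k+1}+D_{k+1}\omega_j .
$$
Thus $\xi_j^k$ is $\xi_j$ with its digits below $D_{k+1}$ redrawn.

Let $\theta\in(0,1)$, and let $A_j$ be $r\times r$ matrices with $\|A_j\|_\infty\le\bar a$. Let $\Gamma_j:[0,D_0]^{2r}\to\mathbb R^r$ be $C^1$ maps such that $\Gamma_j(\alpha,\beta)-\beta+A_j\alpha$ is $\theta$-Lipschitz for the maximum norm. Put $\pi_j^k=\Gamma_j(\xi_{j-1}^k,\xi_j^k)$ for $j\ge2$.

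**Lemma 1.** Let $p<1/2$ and suppose the following.

(a) For each $\ell\ge2$ there is a linear map $B_\ell:\mathbb R^{r\ell}\to\mathbb R^r$ with $\|B_\ell\|_\infty\le\bar a+1$ such that
$$
\Theta_\ell(\alpha_{1:\ell})=\big(B_\ell\alpha_{1:\ell},\Gamma_2(\alpha_1,\alpha_2),\dots,\Gamma_\ell(\alpha_{\ell-1},\alpha_\ell)\big)
$$
is injective on $[0,D_0]^{r\ell}$ and $|\det D\Theta_\ell|\ge J_\ell>0$.

(b) The records $M_\ell$ are functions of $\sigma$ and $(\xi_j)_j$. Each determines the earlier ones and, given $\sigma$, takes at most $2^{\varrho\ell+o(\ell)}$ values.

(c) For each $k\in\{0,\dots,K\}$ there are estimates $\hat\xi_j^k$, which are functions of $(\sigma,M_j,z_{1:j}^k,z_1^{k+1},\pi_{2:j}^k)$, such that $\limsup_j\mathbb P(|\hat\xi_j^k-\xi_j^k|_\infty>\theta D_k)\le p$.

Then
$$
\varrho\ge(K+1)\Big(\limsup_{\ell\to\infty}\frac{\log J_\ell}\ell-\kappa(\theta,p)\Big),
$$
where $\kappa(\theta,p)=\mathsf H_2(p)+r\log(1+2(\bar a+1)\theta)+pr\log(2\bar a+3)$.

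Note that $\kappa$ does not depend on the scales $D_k$ and tends to $0$ as $(\theta,p)\to0$.

**Proof.** Write $z^k=z_{1:\ell}^k$ and $\xi^k=\xi_{1:\ell}^k$. Since $z^0=0$ and $z^{k+1}$ determines $z^k$, the chain rule gives
$$
\varrho\ell+o(\ell)\ge\mathsf I(M_\ell;z^{K+1}\mid\sigma)=\sum_{k=0}^K\mathsf I(M_\ell;z^{k+1}\mid z^k,\sigma).\tag{7}
$$

Fix $k$ and let $\mathcal C=(M_\ell,z^k,\sigma)$. The vector $\xi^k$ is equivalent to the pair $(z^{k+1},\omega_{1:\ell})$, and $\omega_{1:\ell}$ is independent of $(M_\ell,z^{k+1},\sigma)$. Given $(z^k,\sigma)$, the vector $\xi^k$ is uniform on a cube of side $D_k$. Hence
$$
\mathsf I(M_\ell;z^{k+1}\mid z^k,\sigma)=\mathsf I(M_\ell;\xi^k\mid z^k,\sigma)=r\ell\log D_k-\mathsf h(\xi^k\mid\mathcal C).\tag{8}
$$

Change variables by $\Theta_\ell$ and then condition on $z_1^{k+1}$. This conditioning lowers the entropy by at most $r\log(D_k/D_{k+1})$. Also, $B_\ell\xi^k$ lies in a bounded set independent of $\ell$. Therefore
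$$
\mathsf h(\xi^k\mid\mathcal C)+\log J_\ell\le\mathsf h(B_\ell\xi^k,\pi_{2:\ell}^k\mid\mathcal C)\le O(1)+\sum_{j=2}^\ell\mathsf h(\pi_j^k\mid\pi_{2:j-1}^k,z_1^{k+1},\mathcal C),\tag{9}
$$
where $O(1)$ is bounded in $\ell$.

The conditioning variables in the $j$-th term determine $z_j^k$ and $\hat\xi_{j-1}^k$. We may assume $\hat\xi_{j-1}^k\in z_{j-1}^k+[0,D_k]^r$, since projecting onto this cube does not increase the error. Now
$$
\pi_j^k-\Gamma_j(\hat\xi_{j-1}^k,z_j^k)=(\xi_j^k-z_j^k)-A_j(\xi_{j-1}^k-\hat\xi_{j-1}^k)+e_j,\qquad|e_j|_\infty\le\theta D_k,
$$
and $\xi_j^k-z_j^k\in[0,D_k)^r$. So $\pi_j^k$ always lies in a known cube of side $(2\bar a+3)D_k$. If $|\hat\xi_{j-1}^k-\xi_{j-1}^k|_\infty\le\theta D_k$, it lies in a known cube of side $(1+2(\bar a+1)\theta)D_k$.

Let $p_j$ be the probability that this last condition fails. Conditioning on its indicator costs at most $\mathsf H_2(p_j)$. The $j$-th term of (9) is therefore at most $r\log D_k+\kappa(\theta,p_j)$.

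By (c), (8) and (9), each term on the right of (7) is at least $\log J_\ell-\ell\kappa(\theta,p)-o(\ell)$. Divide by $\ell$ and take the upper limit. ∎

#### 5.3.2. Proof of Theorem 1(i)

By Lemma 3, some box $\Omega'$ contains a periodic nominal run $(\bar x,\bar u)$ whose monodromy matrix has spectral radius larger than one. Let $\tau\ge\tau_{\Omega'}$ be a multiple of the period and set $A=\Phi(\tau,0)$. Let $\Omega_0$ be a box containing a neighbourhood of $\Omega'$. We apply Lemma 1 with $r=n$, $A_j=A$ and the maps $\Gamma_j$ of Lemma 2, whose notation $I_j,P_j,u_j,x_j$ we also use.

*Constants.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Choose $\lambda\in(1,\max_i|\lambda_i|)$ different from every $|\lambda_i|$. Then choose $\theta\in(0,1)$ and $p_0\in(0,1/2)$ so small that
$$
h_0:=\sum_i\max\{0,\log(|\lambda_i|/\lambda)\}+n\log(1-\theta)-\kappa(\theta,p_0)>0 .
$$
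The derivative of $\Gamma_j(\alpha,\beta)-\beta+A\alpha$ is $O(D_0)$, so this map is $\theta$-Lipschitz when $D_0$ is small.

*Condition (a).* Take $B_\ell\alpha_{1:\ell}=\alpha_1-\lambda^{-\ell}A\alpha_\ell$. Rescale the $j$-th argument and the $j$-th component of $\Theta_\ell$ by $\lambda^{-j}$. This changes neither injectivity nor the Jacobian determinant. The rescaled map is $\mathcal L+\mathcal N$, where
$$
(\mathcal L\alpha)_j=\alpha_j-\lambda^{-1}A\alpha_{j-1}\qquad(\text{indices modulo }\ell),
$$
and $D\mathcal N$ is block bidiagonal with blocks of norm $O(D_0)$.

The discrete Fourier transform reduces $\mathcal L$ to the blocks $I-sA/\lambda$ with $s^\ell=1$. Hence
$$
\|\mathcal L^{-1}\|\le\max_{|s|=1}\|(I-sA/\lambda)^{-1}\|<\infty,\qquad\det\mathcal L=\det\big(I-(A/\lambda)^\ell\big).
$$
Fix $D_0$ so small that $\|\mathcal L^{-1}D\mathcal N\|\le\theta$ for all $\ell$, and that the runs below lie in $\Omega_0$. The domain is convex, so (a) holds with $J_\ell=(1-\theta)^{n\ell}|\det(I-(A/\lambda)^\ell)|$. Moreover, $\ell^{-1}\log J_\ell-\kappa(\theta,p_0)\to h_0$.

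*Conditions (b) and (c).* Set $\xi_0=0$, and let the state be $x=x_j(\xi_{j-1},\xi_j)$ on $I_j$. Then $x(j\tau)=\bar x(j\tau)+\xi_j$. The *run of level $k$* has this state, $d=0$, $m=0$, and
$$
u=u_1(0,z_1^{k+1})\ \text{ on }I_1,\qquad u=u_j(\xi_{j-1}^k,\xi_j^k)=\bar u+P_j\pi_j^k\ \text{ on }I_j,\ j\ge2 .
$$
Its actuator disturbance is $v=u_j(\xi_{j-1},\xi_j)-u$ on $I_j$. By Lemma 2, $\|w\|\le L_1D_{k+1}$ for a constant $L_1$.

The outputs are the same at all levels. So the joint record $M_\ell$ of all nodes at time $\ell\tau$ satisfies (b) with $\varrho=\tau\sum_iR_i$.

Suppose the design is offset-free with tolerance $p\le p_0$. Given $D_k$, choose a submultiple $D_{k+1}\le\theta D_k/2$ so small that the design is $(L_1D_{k+1},\theta D_k/2)$-accurate. Let $\hat\xi_j^k=\hat x(j\tau)-\bar x(j\tau)$, computed on the run of level $k$. This is a function of the variables listed in (c).

For each value of $(\xi_j,\omega_j)_j$ the run is independent of the seed, so accuracy applies to it. The reverse Fatou lemma and the bound $|\xi_j-\xi_j^k|_\infty\le\theta D_k/2$ then give (c).

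Lemma 1 yields $\tau\sum_iR_i\ge(K+1)h_0$ for every $K$. This is impossible with finite rates. ∎

#### 5.3.3. Proof of Theorem 2(i)

By (3), some box $\Omega'$ contains a nominal run $(\bar x,\bar u)$ with an $S$-hidden subspace $E$ whose growth rate $H'$ satisfies $(K+1)H'>R_S$. Let $r=\dim E\ge1$ and $\tau=\tau_{\Omega'}$, and let $\Omega_0$ be a box containing a neighbourhood of $\Omega'$.

Identify each $E_j=\Phi(j\tau,0)E$ with $\mathbb R^r$ by an orthonormal basis. Let $A_j:E_{j-1}\to E_j$ be the restriction of $\Phi(j\tau,(j-1)\tau)$. These matrices are uniformly bounded.

We apply Lemma 1 to the linear maps $(\alpha,\beta)\mapsto\beta-A_j\alpha$, with $B_\ell\alpha_{1:\ell}=\alpha_\ell$. Condition (a) holds with $J_\ell=|\det(A_\ell\cdots A_2)|$. Since $t\mapsto\log\det(\Phi(t,0)|E)$ is Lipschitz, $\limsup_\ell\ell^{-1}\log J_\ell=\tau H'$. Fix $\theta\in(0,1)$ and $p_0\in(0,1/2)$ such that
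$$
(K+1)\big(\tau H'-\kappa(\theta,p_0)\big)>\tau R_S .\tag{10}
$$

*Hiding the state from the other nodes.* With $u_j,x_j$ from Lemma 2, define for small $\alpha\in E_{j-1}$ and $\beta\in E_j$ the signal
$$
F_j(\alpha,\beta)=\big(u_j(\alpha,\beta),\ (h_i(x_j(\alpha,\beta)))_{i\notin S}\big)\quad\text{on }I_j .
$$
In the direction $(\alpha,A_j\alpha)$, the first variation of $u_j$ at the origin is zero. The variation of $x_j$ is then the free linearized motion from $\alpha$, which the nodes outside $S$ do not see. Hence $DF_j(0,0)(\alpha,A_j\alpha)=0$, and
$$
DF_j(0,0)(\alpha,\beta)=\Lambda_j(\beta-A_j\alpha)
$$
for uniformly bounded linear maps $\Lambda_j$.

The run of level $k$ has $x=x_j(\xi_{j-1},\xi_j)$ and $u+v=u_j(\xi_{j-1},\xi_j)$ on $I_j$, with $\xi_0=0$. It has $d=0$, and $m_i=0$ for $i\in S$. We choose $v$ and the remaining $m_i$ so that $(u,(y_i)_{i\notin S})$ equals $F_1(0,z_1^{k+1})$ on $I_1$, and
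$$
F_j(z_{j-1}^k,z_j^k)+\Lambda_j\big(\pi_j^k-z_j^k+A_jz_{j-1}^k\big)\quad\text{on }I_j,\ j\ge2.\tag{11}
$$

The last term of (11) is $DF_j(0,0)(\xi_{j-1}^k-z_{j-1}^k,\xi_j^k-z_j^k)$. On $[0,D_0]^{2r}$ we have $\|DF_j-DF_j(0,0)\|=O(D_0)$. Comparing (11) with $F_j(\xi_{j-1},\xi_j)$ therefore gives
$$
\|w\|\le L_1(D_0D_k+D_{k+1}),
$$
with $L_1$ independent of the scales. These runs lie in $\Omega_0$ when $D_0$ is small.

*Choice of scales.* Set
$$
q=\lceil(2L_1g+1)/\theta\rceil,\qquad D_k=q^{1-k}\Delta/(2L_1).
$$
Since $q$ is at most a constant times $g$, we can choose $c\in(0,1]$, independent of $g\ge1$, with two properties. First, $q\le g/c$. Second, $\Delta\le c/g^2$ implies that $D_0\le1/q$ and that $D_0$ is as small as required above. The run of level $k\le K$ then satisfies
$$
\|w\|\le2L_1D_{k+1}=q^{-k}\Delta\in[(c/g)^K\Delta,\Delta].
$$

Suppose a design achieves $(g,(c/g)^K\Delta,\Delta)$. The nodes in $S$ see the same outputs at all levels, so their joint record satisfies (b) with $\varrho=\tau R_S$. By (11), the input and the records of the other nodes up to time $j\tau$ are functions of $(\sigma,z_{1:j}^k,z_1^{k+1},\pi_{2:j}^k)$.

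Let $\hat\xi_j^k$ be the orthogonal projection of $\hat x(j\tau)-\bar x(j\tau)$ onto $E_j$. Whenever the estimation error is at most $gq^{-k}\Delta$,
$$
|\hat\xi_j^k-\xi_j^k|_\infty\le(2L_1g+1)D_{k+1}\le\theta D_k .
$$
Thus (c) holds, again by the reverse Fatou lemma. Lemma 1 now contradicts (10). ∎

### 5.4. Proofs of the upper bounds

#### 5.4.1. Proof of Proposition 1

Let $\epsilon=\frac13\min_S(R_S'-H_S)$, and let $\Omega^+$ be a box containing a neighbourhood of $\Omega$. Choose $\tau_s$ so that Lemma 4 holds on $\Omega$ and Lemma 5 holds on $\Omega^+$ for every $S$. The block length $T$ will be a large multiple of the time $T_1$ of Lemma 4. The total number $J$ of scalar samples in a block is proportional to $T$.

Fix the true run, and partition $\mathbb R^n$ into cubic *cells* of diameter $\rho$. A *rival* from a cell $Z$ on block $b$ is a run in $\Omega$ on $[bT,(b+1)T]$ that starts in $Z$, has the true input and satisfies $\|w'\|\le\delta$. Its *type* is the set of nodes at which its sequence of integers $\lfloor y'/\rho+s\rfloor$ differs from the true one.

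If a rival generates the true messages, we call the cell containing its end point a *child* of $Z$ of that type. Children of empty type are called *quiet*.

**Step 1: the expected number of non-quiet children of a cell is at most $2^{-\epsilon T}$.**

Fix $S$ and shift the block to $[0,T]$. Let $\mathcal R$ be the set of rivals from $Z$ whose scalar samples at the nodes outside $S$ are within $\rho$ of the true ones. This set contains every rival of type $S$ and does not depend on the seed. Assume it is nonempty. Pick $x^0\in\mathcal R$, and let $\bar x$ be the nominal solution from $x^0(0)$ with input $u$.

For $x'\in\mathcal R$ put $\zeta=(x'(0)-\bar x(0))/\rho$, so that $|\zeta|\le1$. Linearizing along $\bar x$ gives
$$
x'(t)=\bar x(t)+\rho\Phi(t,0)\zeta+e_x(t),\qquad y'(t)=h(\bar x(t))+\rho Dh(\bar x(t))\Phi(t,0)\zeta+e_y(t),
$$
with $|e_x|,|e_y|\le C_T(\rho^2+\delta)$ for small $\rho$. Given $T$, take $\chi=\rho/\delta$ large and then $\bar\delta$ small. We can thus ensure that both errors are at most $\rho/(4J)$ and that $\bar x$ is a run in $\Omega^+$.

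Outside $S$, the scalar samples of $x'$ and $x^0$ differ by at most $2\rho$. So $\zeta$ belongs to the set $\mathcal K$ of Lemma 5. Apply that lemma with $\mu=1/(2JL_h)$, where $L_h\ge1$ bounds $\|Dh\|$ on $\Omega^+$. This splits $\mathcal R$ into $O(T^n)2^{(H_S+\epsilon)T}$ groups. Within a group, corresponding samples differ by at most $\rho/J$, and so do end points.

Consider one group. Each of the $J$ integers takes at most two values over the group, and it takes two with probability at most $1/J$ over its dither. The dithers are independent. The expected number of integer sequences produced by the group is therefore at most $(1+1/J)^J\le3$.

Now fix the dithers. If a sequence differs from the true one at node $i$, the difference of the two final values of $\eta_i$ is uniform modulo $1$. The two messages then agree with probability at most $2^{1-\lfloor R_i'T\rfloor}\le4\cdot2^{-R_i'T}$, independently across nodes.

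So the group produces a child of type $S$ with probability at most $3\cdot4^N2^{-R_S'T}$. Its end points meet a number of cells bounded in terms of $n$. Summing over the groups and over $S$ gives $O(T^n)2^{-2\epsilon T}$, which is at most $2^{-\epsilon T}$ for large $T$.

**Step 2: a Lyapunov function for the set of consistent states.**

For a cell $Z$ at time $bT$, let $\operatorname{dist}(Z)=\sup_{z\in Z}|z-x(bT)|/\rho$. Put $c_2=3c_1+1$, with $c_1$ from Lemma 4. By (2) and Lemma 4, a child $Z'$ of $Z$ satisfies
$$
\operatorname{dist}(Z')\le2^{LT}(\operatorname{dist}(Z)+3),\tag{12}
$$
$$
\operatorname{dist}(Z')\le4^{-T/T_1}\operatorname{dist}(Z)+c_2\quad\text{if it is quiet.}\tag{13}
$$

Call a cell *far* if $\operatorname{dist}(Z)>2c_2$. At most $C_1$ cells are not far. By Lemma 4, two rivals of empty type from the same cell end within $c_2\rho$ of each other, so a cell has at most $C_2$ quiet children. The constants $C_1,C_2$ do not depend on $T$. By (13), a far quiet child satisfies $\operatorname{dist}(Z')\le2\cdot4^{-T/T_1}\operatorname{dist}(Z)$, so its parent is far.

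Let $\mathcal Z_b$ be the set of cells containing the end point of a consistent run on $[0,bT]$. It depends only on the randomness of the earlier blocks. Every cell of $\mathcal Z_{b+1}$ is a child of a cell of $\mathcal Z_b$. With $\vartheta=\min\{1,\epsilon/(2L)\}$, define
$$
W_b=\sum_{Z\in\mathcal Z_b,\ Z\text{ far}}\operatorname{dist}(Z)^\vartheta .
$$
Step 1, (12) and the bounds on quiet children give
$$
\mathbb EW_{b+1}\le\big(2C_24^{-\vartheta T/T_1}+2\cdot2^{-\epsilon T/2}\big)\mathbb EW_b+C_1(2c_2+3)2^{-\epsilon T/2}.
$$

For large $T$, the right side is at most $\frac12\mathbb EW_b+p/4$. Since $W_0$ is bounded in terms of $X$ and $\rho$, we get $\mathbb EW_b\le p$ for all $b$ beyond an index independent of the run.

A far cell contributes at least $1$ to $W_b$. So, with probability at least $1-p$, no cell of $\mathcal Z_b$ is far. In that case (2) bounds the error of every consistent run, for $t\in[bT,(b+1)T)$, by $2^{LT}(2c_2+2)\chi\delta=:C\delta$. ∎

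#### 5.4.2. Proofs of Theorems 1(ii) and 2(ii)

If $H=0$, then every $H_S$ is zero. Give layer $k\ge0$ the rates $2^{-k-1}R_i$, and tune it by Proposition 1, with constant $C_k$. Choose admissible decreasing levels with $C_k\delta_k\to0$. Node $i$ sends at most $R_it$ bits by time $t$, and by (5) the design is offset-free. This proves Theorem 1(ii).

For Theorem 2(ii), use $K$ layers with rates $R_i/K$, and take $C,\bar\delta$ from Proposition 1. Put $\delta_k=(C/g)^k\Delta$, and give layer $k<K$ the level $\delta_k$. If $\delta\in[\delta_{k+1},\delta_k]$, then $C\delta_k=g\delta_{k+1}\le g\delta$. By (5), the design is $(\delta,g\delta)$-accurate. These intervals cover $[(C/g)^K\Delta,\Delta]$. ∎

## 6. Extensions

In this section, $T_1$, $c_1$ and $\tau_s$ come from Lemma 4, and blocks have length $T_1$. We set $C_0=12c_1$ and fix $\bar\rho>0$ with $C_0\bar\rho\ge\operatorname{diam}X$.

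### 6.1. Deterministic designs

Randomness can be avoided at the cost of a larger rate per layer.

**Proposition 2.** Suppose Assumption 1 holds. For every box there are $\bar R,C$ with the following property. For all $K\ge1$, $g>C$ and $\Delta>0$, a deterministic copy-free design with rates $R_i=K\bar R$ achieves $(g,(C/g)^K\Delta,\Delta)$ with $p=0$.

**Proof.** A layer of level $\delta$ uses the resolution $\rho_b=\max\{2^{-b}\bar\rho,\delta\}$ on block $b$. It sends $\lfloor y/\rho_b\rfloor$ modulo an integer $q$ for every scalar sample $y$.

Suppose $\|w\|\le\delta$. We claim that every consistent run is within $C_0\rho_b$ of the true one at time $bT_1$. This holds for $b=0$. If it holds for $b$, then by (2) the integers of the two runs on block $b$ differ by at most a constant depending only on the box. Take $q$ larger than this constant. Equal residues then imply equal integers. Lemma 4 bounds the next error by $C_0\rho_b/4+3c_1\rho_b\le C_0\rho_{b+1}$.

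Together with (2), this gives the conclusion of Proposition 1 with $p=0$, at a rate independent of $\delta$. Combine $K$ layers as in Section 5.4.2. ∎

With $\delta=0$, this layer gives exponential convergence when $w$ is exactly zero. What Theorem 1(i) excludes is convergence that is robust to small disturbances.

### 6.2. Nodes with a copy of the observer

Suppose now that each node also knows $u$ and hears the messages of the other nodes, so that it can run the observer. A zooming argument in the style of [10] then removes the offset.

**Proposition 3.** Suppose Assumption 1 holds. For every box $\Omega$ there are a constant $C$ and a deterministic design of this kind, with finite rates, such that every run in $\Omega$ on $[0,\infty)$ satisfies $\limsup_{t\to\infty}|x(t)-\hat x(t)|\le C\|w\|$.

**Proof.** All parties share a point $\hat x_b\in X$, a resolution $\rho_b$ and a floor $\varphi$. Initially $\rho_0=\bar\rho$ and $\varphi=0$. Let $\mathcal P_b$ be the set of runs in $\Omega$ on block $b$ that have input $u$, satisfy $\|w'\|\le\rho_b$ and start within $C_0\rho_b$ of $\hat x_b$. By (2), the integer sequences $\lfloor y_i'/\rho_b\rfloor$ of their samples form a list of uniformly bounded length.

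At the end of the block, node $i$ sends the index of its own sequence in this list, or an alarm if it is absent. The block *succeeds* if there is no alarm and some run in $\mathcal P_b$ reproduces the sequences of all nodes.

- After a success, $\hat x_{b+1}$ is the end point of such a run, and $\rho_{b+1}=\max\{3\rho_b/4,\varphi\}$.
- After a failure, $\varphi$ is set to $2\rho_b$, and the scheme restarts with $\hat x_{b+1}=\hat x_b$ and $\rho_{b+1}=\max\{\bar\rho,\varphi\}$.

Let $e_b=|x(bT_1)-\hat x_b|$. Initially and at each restart, $e_b\le C_0\rho_b$. If $e_b\le C_0\rho_b$ and $\rho_b\ge\|w\|$, the true run lies in $\mathcal P_b$. The block then succeeds, and Lemma 4 gives $e_{b+1}\le C_0\rho_b/2+3c_1\rho_b\le C_0\rho_{b+1}$.

Since $\rho_b$ does not increase between restarts, a failure can occur only when $\rho_b<\|w\|$. Hence $\varphi\le2\|w\|$ at all times. The first failure makes $\varphi$ positive, and each later one at least doubles it. So there are finitely many failures.

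After the last one, $\rho_b\to\varphi$, and Lemma 4 gives
$$
e_{b+1}\le\tfrac14(e_b+C_0\rho_b)+c_1(2\rho_b+\|w\|).
$$
Thus $\limsup_be_b$ is at most a constant times $\|w\|$. On block $b$, let $\hat x$ follow the nominal dynamics from $\hat x_b$, with $f$ and $G$ smoothly cut off outside a neighbourhood of $X$. Gronwall's inequality completes the proof. ∎

## 7. Case study

Consider the flexible joint robotic arm of [1, Section 8]. Omitting $d$ and $m$, it reads
$$
\dot x_1=x_2,\qquad\dot x_2=-48.6x_1-1.25x_2+48.6x_3+21.6(u+v),
$$
$$
\dot x_3=x_4,\qquad\dot x_4=19.5x_1-19.5x_3-3.3\sin x_3,
$$
with two nodes measuring $y_1=x_1$ and $y_2=x_2$. Take $\mathcal X=\mathbb R^4$ and $\mathcal U=\mathbb R$.

Assumption 1 follows from the observer with a quadratic Lyapunov function built in [1]. For Assumption 2, let $\psi$ solve the adjoint linearized equation with $\psi_2\equiv0$. The equations for $\psi_2$, $\psi_1$ and $\psi_4$ give in turn $\psi_1\equiv0$, $\psi_4\equiv0$ and $\psi_3\equiv0$. Every Gramian is therefore invertible.

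At the equilibrium $x=(\pi,0,\pi,0)$, $u=0$, the characteristic polynomial of the linearization is
$$
s^4+1.25s^3+64.8s^2+20.25s-160.38 .
$$
It is negative at $s=1.387>2\ln2$, so it has a larger real root. Hence $H>2$ bits per second. Also $H<\infty$, because the Jacobian is bounded.

A solution $\zeta$ of the linearization with $\zeta_1\equiv0$ vanishes, and one with $\zeta_2\equiv0$ is constant. Thus $H_{\{1\}}=H_{\{2\}}=0$.

By Theorem 1, no copy-free design with finite rates gives an ISS estimation error for this arm. Now let both rates be positive, with $(R_1+R_2)/H$ non-integer and larger than one. Then (6) holds with $K=\lfloor(R_1+R_2)/H\rfloor$, which is less than $(R_1+R_2)/2$. The split of the total rate between the two nodes does not affect the exponent.

## 8. Conclusions

For exponentially detectable control-affine plants with controllable linearizations and actuator disturbances, we have shown what is lost on finite-rate links when the sensors cannot run a copy of the observer. Each disturbance level must be paid for separately. An offset is therefore unavoidable exactly when $H>0$. In the small-disturbance regime, it decays as an integer power of the gain.

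We have not determined the exponent when $\min_SR_S/H_S$ is an integer, nor the exact rate per layer for deterministic designs. It would also be useful to replace the observer of Section 4 by a recursive one.

## Appendix. Technical lemmas

**Lemma 2 (steering).** Suppose Assumption 2 holds. Let $(\bar x,\bar u)$ be a nominal run on $[0,\infty)$ in a box $\Omega'$, and let $\tau\ge\tau_{\Omega'}$. Put $I_1=[0,\tau]$ and $I_j=((j-1)\tau,j\tau]$ for $j\ge2$. There are linear maps $P_j$ from $\mathbb R^n$ to inputs on $I_j$, and $C^2$ maps $\Gamma_j$ on a fixed neighbourhood of $0\in\mathbb R^{2n}$, with the following properties.

1. The input $u_j(\alpha,\beta)=\bar u+P_j\Gamma_j(\alpha,\beta)$ drives the nominal plant from $\bar x((j-1)\tau)+\alpha$ to $\bar x(j\tau)+\beta$. We denote the trajectory by $x_j(\alpha,\beta)$.
2. $\Gamma_j(0,0)=0$ and $D\Gamma_j(0,0)(\alpha,\beta)=\beta-\Phi(j\tau,(j-1)\tau)\alpha$.
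3. The first and second derivatives of $\Gamma_j$, $u_j$ and $x_j$ with respect to $(\alpha,\beta)$ are bounded uniformly in $j$ and in time.

**Proof.** Let $\mathcal G_j$ be the Gramian on $I_j$. By compactness, the inverses $\mathcal G_j^{-1}$ are uniformly bounded. Set
$$
(P_ja)(t)=G(\bar x(t))^\top\Phi(j\tau,t)^\top\mathcal G_j^{-1}a .
$$
Under the input $\bar u+P_ja$, the final deviation from $\bar x$ is a $C^2$ function of $a$ and of the initial deviation $\alpha$. Its first and second derivatives are uniformly bounded near the origin, and its differential there is $\Phi(j\tau,(j-1)\tau)\alpha+a$. The implicit function theorem gives $a=\Gamma_j(\alpha,\beta)$ on a uniform neighbourhood, with uniform bounds. ∎

**Lemma 3 (an unstable periodic run).** Suppose Assumption 2 holds and $H>0$. Then some box contains a periodic nominal run whose monodromy matrix has spectral radius larger than one.

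**Proof.** We use a closing argument of the kind familiar in smooth ergodic theory. Since $H>0$, some box $\Omega'$ contains a nominal run with a unit vector $\zeta$ such that $\limsup_tt^{-1}\log|\Phi(t,0)\zeta|>0$. Let $\tau=\tau_{\Omega'}$.

The time-$\tau$ shift acts continuously on the compact space of pairs formed by a nominal run in $\Omega'$ and a unit vector. The function $\log|\Phi(\tau,0)\zeta|$ is continuous on this space. A suitable limit of empirical measures is invariant and gives this function a positive integral, and so does one of its ergodic components. Projecting, we obtain an ergodic measure on runs with a positive Lyapunov exponent.

Apply Oseledets' theorem [21] to the natural extension. It gives a measurable invariant splitting $\mathbb R^n=E^+\oplus E^-$, where $E^+\ne\{0\}$ carries the positive exponents and $E^-$ the others. By Poincaré recurrence, there are a nominal run $(\bar x,\bar u)$, a number $a>0$ and times $t_k=j_k\tau\to\infty$ such that $\bar x(t_k)\to\bar x(0)$, $E^\pm(t_k)\to E^\pm(0)$, and
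$$
|\Phi(t_k,0)\zeta|\ge2^{2at_k}|\zeta|\ \text{ on }E^+(0),\qquad|\Phi(t_k,0)\zeta|\le2^{at_k}|\zeta|\ \text{ on }E^-(0).
$$

For large $k$, replace the input on $I_{j_k}$ by $u_{j_k}(0,\bar x(0)-\bar x(t_k))$. This closes the run into a periodic one in a slightly larger box. Its monodromy matrix is $Y_k\Phi(t_k,0)$, with $Y_k\to I$.

Choose matrices $Q_k\to I$ that map $E^\pm(0)$ onto $E^\pm(t_k)$. The monodromy matrix is the product of $Y_kQ_k$, which tends to $I$, and $Q_k^{-1}\Phi(t_k,0)$, which preserves the splitting at time $0$. Write $\zeta=\zeta^++\zeta^-$ in this splitting. For large $k$, the product maps the cone $\{|\zeta^-|\le|\zeta^+|\}$ into itself and at least doubles $|\zeta^+|$ on it. Its spectral radius is therefore at least $2$. ∎

**Lemma 4 (sampled detectability).** Suppose Assumption 1 holds. For every box there are $T_1>0$ and $c_1\ge1$ such that the following holds for all sufficiently small $\tau_s$ dividing $T_1$. If $T$ is a multiple of $T_1$, any two runs in the box on $[0,T]$ with the same input satisfy
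$$
|x(T)-x'(T)|\le4^{-T/T_1}|x(0)-x'(0)|+c_1\big(\|y-y'\|_s+\|w\|+\|w'\|\big).
$$
Here $\|\cdot\|_s$ is the largest absolute value of a scalar sample in $[0,T)$.

**Proof.** Choose $T_1$ with $c_02^{-a_0T_1}\le1/8$, and put $\bar w=\|w\|+\|w'\|$. The derivative of $h(x)-h(x')$ is bounded by a constant times $|x-x'|+\bar w$. By (2), there is $C'$ independent of $\tau_s$ such that
$$
\sup_{[0,T_1]}|h(x)-h(x')|\le C'(\|y-y'\|_s+\bar w)+C'\tau_s(|x(0)-x'(0)|+\bar w).
$$
If $c_0C'\tau_s\le1/8$, Assumption 1 gives the claim for $T=T_1$. Iterating and summing the geometric series gives it in general. ∎

**Lemma 5 (covering).** Fix a box, a set $S$ with $H_S<\infty$, and $\epsilon>0$. There is a constant $C$ such that the following holds for all sufficiently small $\tau_s$, all $T>0$, all $\mu\in(0,1]$ and every nominal run in the box on $[0,T]$. The set
$$
\mathcal K=\big\{\zeta:\ |\zeta|\le1,\ \ |Dh_i(x(t))\Phi(t,0)\zeta|_\infty\le3\ \text{ for all }i\notin S,\ t\in\tau_s\mathbb Z\cap[0,T)\big\}
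$$
can be split into at most $C\mu^{-n}2^{(H_S+\epsilon)T}$ sets of diameter at most $\mu$ for the norm $\|\zeta\|_T=\max_{t\le T}|\Phi(t,0)\zeta|$.

**Proof.** *Uniform growth.* Let $V(T)$ be the supremum of $\log\det(\Phi(T,0)|E)$ over the nominal runs in the box on $[0,T]$ and their $S$-hidden subspaces. Set $V(T)=0$ if there is no such run. We claim that $\limsup_TV(T)/T\le H_S$.

Otherwise there are $\epsilon'>0$ and arbitrarily long runs for which $\phi(t)=\log\det(\Phi(t,0)|E)$ satisfies $\phi(T)\ge(H_S+2\epsilon')T$. Let $s$ minimize $\phi(t)-(H_S+\epsilon')t$ on $[0,T]$. The functions $\phi$ are uniformly Lipschitz and vanish at $0$, so $T-s\to\infty$. Moreover,
$$
\phi(s+t)-\phi(s)\ge(H_S+\epsilon')t\qquad\text{for }0\le t\le T-s .
$$
Shift the runs by $s$, and pass to a convergent subsequence of the runs and of the subspaces $\Phi(s,0)E$. The limit is a nominal run on $[0,\infty)$ with an $S$-hidden subspace of growth rate at least $H_S+\epsilon'$. This contradicts (3).

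*One interval.* For a nominal run on $[0,T_0]$, consider the ellipsoid obtained by applying $\Phi(T_0,0)$ to the unit ball of the largest $S$-hidden subspace. The product of its semi-axes that exceed $1$ is at most $2^{V(T_0)}$. Its $1$-neighbourhood can therefore be covered by at most $c_n2^{V(T_0)}$ sets of diameter $1$, where $c_n$ depends only on $n$. Fix $T_0$ so that this number is at most $2^{(H_S+\epsilon)T_0}$.

There is $\varsigma\in(0,1]$ such that, for every nominal run on $[0,T_0]$, the image under $\Phi(T_0,0)$ of
$$
\big\{|\zeta|\le1:\ |Dh_i(x(t))\Phi(t,0)\zeta|_\infty\le\varsigma\ \text{ for all }i\notin S,\ t\in[0,T_0]\big\}
$$
has such a cover. If not, take counterexamples with $\varsigma\to0$ and with convergent runs. Limits of their vectors $\zeta$ lie in the largest $S$-hidden subspace of the limit run. The images thus eventually lie in the $1$-neighbourhood of the ellipsoid of that run, a contradiction.

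*Iteration.* Let $\Lambda=12/\varsigma$. Suppose that $\mathcal K'\subset\mathcal K$ satisfies $\operatorname{diam}\Phi(jT_0,0)\mathcal K'\le\Lambda$, where $(j+1)T_0\le T$. Fix $\zeta^0\in\mathcal K'$. For $\zeta\in\mathcal K'$, the vector $\Phi(jT_0,0)(\zeta-\zeta^0)/\Lambda$ has norm at most $1$. Its linearized outputs outside $S$ are at most $6/\Lambda=\varsigma/2$ at the sampling times. They are uniformly Lipschitz on $[jT_0,(j+1)T_0]$, so they are at most $\varsigma$ on this whole interval when $\tau_s$ is small.

Hence $\mathcal K'$ splits into at most $2^{(H_S+\epsilon)T_0}$ sets whose images at time $(j+1)T_0$ have diameter at most $\Lambda$. Start from $\mathcal K$ and repeat this $\lfloor T/T_0\rfloor$ times. We obtain at most $2^{(H_S+\epsilon)T}$ sets whose $\|\cdot\|_T$-diameters are bounded independently of $T$. By the usual volume bound in an $n$-dimensional normed space, each of them splits into at most $C\mu^{-n}$ sets of diameter at most $\mu$. ∎
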